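\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A degree count for Gram matrices of sum of squares polynomials with restricted harmonic support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Harris showed that restricting the harmonic support of a nonnegative binary form yields a positive semidefinite Gram matrix with restricted $SL(2)$ support. We prove this by writing down a sum of squares and counting degrees. The number of components printed in Harris's theorem is too small, and with that number the statement is false. We prove the theorem with the optimal list of components in every degree. This includes the printed statement in all degrees for which it is true.
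\end{abstract}

\section{Introduction}

A sum of squares (SOS) usually has many positive semidefinite (psd) Gram matrices, so one can ask for a matrix that reflects the structure of the polynomial. Gram matrices were developed as a tool for sums of squares in \cite{clr}. Their interaction with symmetry is studied in \cite{gp}, and with Fourier support on finite abelian groups in \cite{fsp}. For binary forms, Harris \cite{harris} found a principle that involves two different groups.
\begin{quote}
A nonnegative form with only low $SO(2)$ frequencies has a psd Gram matrix with only the largest $SL(2)$ components.
\end{quote}

The main theorem of \cite{harris} concerns a sum of squares $q_1q_2$, where $q_i$ has degree $2d_i$ and $q_1$ is a sum of powers of linear forms. It asserts that the first $\lceil d_2/2\rceil+1$ components suffice. \emph{This count is incorrect}: the form $x_1^4x_2^4$ has exactly one psd Gram matrix, and that matrix has three nonzero components instead of two (Example~\ref{ex:counter}). The argument in \cite{harris} gives $d_2+1$ components. We prove this bound and show that it cannot be improved, except for the trivial reason that fewer components may exist.

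The proof in \cite{harris} introduces a canonical Gram matrix and a symmetrized Kronecker product, establishes their positivity properties, translates the resulting matrix back into polynomials, and finishes with an induction on the Leibniz rule. Our proof needs none of these steps. It expands $q_1q_2$ into squares of forms $\ell^{d_1}f$ with $\ell$ linear, and observes that after making $\ell$ a coordinate, there are too few powers of the other coordinate to differentiate.

The forms $\ell^{d_1}f$ already occur inside the proof of \cite[Lemma 3]{harris}, and the vanishing of their high transvectants is \cite[Lemma 2]{harris}. That vanishing is also known from the study of forms with a multiple root. See Weyman \cite{weyman} and especially Massri \cite[Proposition 2.3]{massri}, who uses highest weights to determine exactly which components the tensor squares of such forms generate. Our degree count is an elementary form of the weight argument, and we use no result from these papers. Our contribution is the direct proof of the Gram matrix theorem and the determination of its correct statement.

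Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:tools} recalls the elementary facts about squares that we use. The theorem, its proof, and its optimality are in Section~\ref{sec:structure}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomials}

Let $F(2,d)$ be the space of real forms of degree $d$ in $x=(x_1,x_2)$, and let $x^{[d]}=(x_1^d,x_1^{d-1}x_2,\dots,x_2^d)^T$. We record a matrix $Q$ in the space $S^{d+1}$ of real symmetric matrices by the polynomial
\[
K_Q(x,y)=(x^{[d]})^TQ\,y^{[d]}.
\]
Then $Q$ is a \emph{Gram matrix} for $p\in F(2,2d)$ if $K_Q(x,x)=p(x)$. A form in $F(2,2n)$ is a \emph{sum of powers of linear forms} if it equals $\sum_i c_i\ell_i^{2n}$ with $c_i>0$ and $\ell_i$ nonzero real linear forms. The empty sum is allowed.

\subsection{Representation theory}

\subsubsection{Harmonic analysis}
Write $\|x\|^2=x_1^2+x_2^2$, and let $H_{2,n}$ be the space of harmonic binary forms of degree $n$. The decomposition of $F(2,2d)$ under $SO(2)$ is $\bigoplus_{j=0}^d H_{2,2j}\|x\|^{2d-2j}$. We only use that its first $k+1$ summands are divisible by $\|x\|^{2d-2k}$.

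\subsubsection{Clebsch--Gordan decomposition of $SL(2,\mathbb R)$}
Cayley's operator is
\[
\Omega=\frac{\partial^2}{\partial x_1\,\partial y_2}-\frac{\partial^2}{\partial x_2\,\partial y_1}.
\]
The chain rule gives $\Omega[K(Ax,Ay)]=\det(A)\,(\Omega K)(Ax,Ay)$ for any polynomial $K$ and $2\times2$ matrix $A$. Hence $\Omega$ commutes with changes of coordinates in $SL(2)$.

The \emph{components} of $Q\in S^{d+1}$ are the forms
\[
\pi_j(Q)=(\Omega^{2j}K_Q)(x,x)\in F(2,2d-4j),\qquad 0\le j\le\lfloor d/2\rfloor .
\]
These maps realize the classical decomposition $S^{d+1}\simeq\bigoplus_j F(2,2d-4j)$; see \cite[Chapter 5]{olver}. We say that $Q$ is \emph{supported} on a list of components if all its other components vanish. This is the notion of support in \cite{harris}, whose operator $\mathcal T$ is given by $\Omega^2K_Q=d^2(d-1)^2K_{\mathcal T(Q)}$.

\section{Building Gram matrices}\label{sec:tools}

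If $g_i=v_i^Tx^{[d]}$, then $Q=\sum_i v_iv_i^T$ is a psd Gram matrix for $\sum_i g_i^2$, and
\begin{equation}\label{eq:kernel}
K_Q(x,y)=\sum_i g_i(x)g_i(y).
\end{equation}
Every psd matrix has this form by the spectral theorem. So to build a matrix it is enough to choose the squares. Two classical decompositions will supply them.

First, \emph{a nonnegative binary form is a sum of two squares}. Its real linear factors have even multiplicity and its other linear factors come in conjugate pairs, so it equals $h\bar h=(\operatorname{Re}h)^2+(\operatorname{Im}h)^2$ for a complex form $h$.

Second, \emph{$\|x\|^{2n}$ is a sum of powers of linear forms} (see \cite{reznick}). With $\theta_s=\pi s/(n+1)$,
\begin{equation}\label{eq:circle}
\sum_{s=0}^n(x_1\cos\theta_s+x_2\sin\theta_s)^{2n}=\frac{n+1}{4^n}\binom{2n}{n}\|x\|^{2n}.
\end{equation}
To check this at $x=(\cos\theta,\sin\theta)$, expand $\cos^{2n}(\theta-\theta_s)$ in the exponentials $e^{2ir(\theta-\theta_s)}$ with $|r|\le n$. Summing over $s$ leaves only $r=0$.

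\section{Gram matrix structure}\label{sec:structure}

The following are Theorem 1 and Corollary 1 of \cite{harris}, with the same hypotheses and the corrected lists of components.

\begin{thm}\label{thm:main}
Suppose that $p=q_1q_2$ is a sum of squares, where $q_2\in F(2,2d_2)$ and $q_1\in F(2,2d_1)$ is a sum of powers of linear forms. Put $d=d_1+d_2$ and $m=\min(d_2,\lfloor d/2\rfloor)$. Then $p$ has a psd Gram matrix supported on the $m+1$ components
\[
F(2,2d)\oplus F(2,2d-4)\oplus\cdots\oplus F(2,2d-4m).
\]
\end{thm}

By \eqref{eq:circle} we may take $q_1=\|x\|^{2d-2k}$, which gives the statement about harmonic support.

\begin{cor}\label{cor:main}
Let $0\le k\le d$. Every sum of squares in $\bigoplus_{j=0}^kH_{2,2j}\|x\|^{2d-2j}$ has a psd Gram matrix supported on the components $F(2,2d-4j)$ with $0\le j\le\min(k,\lfloor d/2\rfloor)$.
\end{cor}

The proof has one lemma.

\begin{lem}\label{lem:count}
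If $g=\ell^nf$, where $\ell$ is a nonzero linear form and $f\in F(2,k)$, then $\Omega^{2k+1}\big(g(x)g(y)\big)=0$.
\end{lem}

\begin{proof}
After a change of coordinates in $SL(2)$, we may assume that $\ell=x_1$. Then $g(x)g(y)$ has total degree at most $2k$ in the two variables $x_2,y_2$. Each application of $\Omega$ lowers this degree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $q_1=0$, take $Q=0$. Otherwise $q_1=\sum_i c_i\ell_i^{2d_1}$ is positive on a dense set, so $q_2$ is nonnegative and $q_2=f_1^2+f_2^2$. Therefore
\[
p=\sum_{i,s}\big(\sqrt{c_i}\,\ell_i^{d_1}f_s\big)^2 .
\]
Let $Q$ be the psd Gram matrix of this sum of squares. By \eqref{eq:kernel} and Lemma~\ref{lem:count}, $\Omega^{2d_2+1}K_Q=0$. Hence $\pi_j(Q)=0$ for all $j>d_2$.
\end{proof}

This completes the proof. The rest of the section illustrates the construction and shows that no stronger conclusion about the list of components is possible.

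\begin{example}
The form $p=\|x\|^6(2x_1^2-2x_1x_2+5x_2^2)$ of \cite[Example 2]{harris} equals
\[
\Big(\tfrac45x_1^6+\tfrac45x_2^6+\tfrac1{10}(x_1+x_2)^6+\tfrac1{10}(x_1-x_2)^6\Big)\Big((x_1+x_2)^2+(x_1-2x_2)^2\Big).
\]
Multiplying out gives eight squares, each of a cube times a linear form. Their Gram matrix is the one computed in \cite{harris}. Lemma~\ref{lem:count} shows that it is supported on $F(2,8)\oplus F(2,4)$, with no need to find its entries.
\end{example}

\begin{example}\label{ex:counter}
Let $q_1=x_1^4$ and $q_2=x_2^4$, so $d_1=d_2=2$. If $\sum_i g_i^2=x_1^4x_2^4$, then each quartic $g_i$ is divisible by both $x_1^2$ and $x_2^2$. So there is only one psd Gram matrix, and it has $K_Q=x_1^2x_2^2y_1^2y_2^2$. We compute
\[
\Omega^2K_Q=4x_2^2y_1^2-32x_1x_2y_1y_2+4x_1^2y_2^2,\qquad \Omega^4K_Q=96 .
\]
The three components of $Q$ are $x_1^4x_2^4$, $-24x_1^2x_2^2$, and $96$. The statement printed in \cite[Theorem 1]{harris} would require the last one to vanish.
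\end{example}

In general, a real zero of order $2j$ forces the component $\pi_j$ to appear. The calculation below is the one for a single monomial in \cite[Proposition 2.3]{massri}, combined with the fact that squares cannot cancel.

\begin{prop}\label{prop:sharp}
Let $0\le j\le\lfloor d/2\rfloor$. Every psd Gram matrix $Q$ for $x_2^{2j}\|x\|^{2d-2j}$ has $\pi_j(Q)\ne0$. Consequently, no component can be removed from the list in Theorem~\ref{thm:main} or Corollary~\ref{cor:main}, for any choice of degrees.
\end{prop}

\begin{proof}
Write $K_Q$ as in \eqref{eq:kernel}. Since $\sum_i g_i(1,t)^2=t^{2j}(1+t^2)^{d-j}$, we have $g_i(1,t)=a_it^j+O(t^{j+1})$ with $\sum_i a_i^2=1$. Thus
\[
K_Q=(x_1y_1)^{d-j}(x_2y_2)^j+R,
\]
where every monomial of $R$ has total degree greater than $2j$ in $x_2,y_2$. Each application of $\Omega$ lowers this degree by exactly one, so $\Omega^{2j}R$ vanishes at $x=y=(1,0)$. In the binomial expansion of $\Omega^{2j}$, every term annihilates $(x_1y_1)^{d-j}(x_2y_2)^j$ except the middle one, $(-1)^j\binom{2j}{j}(\partial_{x_1}\partial_{x_2}\partial_{y_1}\partial_{y_2})^j$. Therefore
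\[
\pi_j(Q)(1,0)=(-1)^j(2j)!\left(\frac{(d-j)!}{(d-2j)!}\right)^2\neq0 .
\]
For $j\le m$, this form factors as $\|x\|^{2d_1}\cdot x_2^{2j}\|x\|^{2d_2-2j}$. It therefore satisfies the hypotheses of Theorem~\ref{thm:main}, and those of Corollary~\ref{cor:main} with $k=d_2$.
\end{proof}

It follows that the statement printed in \cite[Theorem 1]{harris} is true for a pair $(d_1,d_2)$ exactly when $m\le\lceil d_2/2\rceil$, and in that case Theorem~\ref{thm:main} implies it. This happens only when $d_2\le1$ or when the printed list already contains every component of $S^{d+1}$. The same holds for \cite[Corollary 1]{harris}, with $k$ in place of $d_2$.

\section{Conclusion}

The link between $SO(2)$ and $SL(2)$ supports comes from a degree count for a single square, and the count is sharp. It also applies in more variables. Linear changes of coordinates preserve the span of the operators $\partial_{x_a}\partial_{y_b}-\partial_{x_b}\partial_{y_a}$, and each of these lowers the total degree in the variables other than $x_1,y_1$. So any product of $2d_2+1$ of them annihilates $g(x)g(y)$ for $g=\ell^{d_1}f$ with $\deg f=d_2$. The step special to binary forms is that the nonnegative factor $q_2$ is automatically a sum of squares. We have not addressed what happens in more variables when it is not.

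\begin{thebibliography}{9}

\bibitem{clr}
M.-D. Choi, T.~Y. Lam, and B.~Reznick.
Sums of squares of real polynomials.
\emph{Proceedings of Symposia in Pure Mathematics}, 58(2):103--126, 1995.

\bibitem{fsp}
H.~Fawzi, J.~Saunderson, and P.~A. Parrilo.
Sparse sums of squares on finite abelian groups and improved semidefinite lifts.
\emph{Mathematical Programming}, 160:149--191, 2016.

\bibitem{gp}
K.~Gatermann and P.~A. Parrilo.
Symmetry groups, semidefinite programs, and sums of squares.
\emph{Journal of Pure and Applied Algebra}, 192:95--128, 2004.

\bibitem{harris}
M.~T. Harris.
The structure of Gram matrices of sum of squares polynomials with restricted harmonic support.
arXiv:2407.20200, version of July 2024.

\bibitem{massri}
C.~Massri.
Irreducibility of quadratic hulls of osculating varieties of closed orbits.
arXiv:1202.5531v4, 2026.

\bibitem{olver}
P.~J. Olver.
\emph{Classical Invariant Theory}.
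Cambridge University Press, 1999.

\bibitem{reznick}
B.~Reznick.
Sums of even powers of real linear forms.
\emph{Memoirs of the American Mathematical Society}, 96(463), 1992.

\bibitem{weyman}
J.~Weyman.
The equations of strata for binary forms.
\emph{Journal of Algebra}, 122:244--249, 1989.

\end{thebibliography}

\end{document}
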